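# Variance-Based Rewards Are Near-Minimax for Every Class of Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge can make exploration far cheaper, but using it optimally is intractable. Sorg, Singh and Lewis (2010) proposed a cheap substitute: plan in the mean MDP with a reward bonus derived from the posterior variance. We show that a version of this method is universal. For every class of $N$ episodic MDPs with horizon $H$, its regret over $K$ episodes is at most $\tilde O(H\ln N)$ times the minimax regret of that class, plus $\tilde O(\sqrt{KH\ln N})$. The agent needs no structural assumption, tunes its own bonus, and solves about one ordinary MDP per episode. The result extends to continuous priors. We also show that polynomial-time learners cannot do much better. The factor $\ln N$ is nearly optimal if sparse parities with noise are hard to learn. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the additive term cannot be reduced to $K^{1/2-\eta}$, even at the price of an almost polynomial multiplicative factor.

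## 1 Introduction

How an agent should trade exploration against exploitation depends on what it already knows. In a structured class of environments, one observation can settle the value of many untried actions, and the best experiment may be an action that is certain to pay nothing. A learner that plans over its own future beliefs finds such experiments, but at a prohibitive computational cost.

Internal rewards offer a cheaper route. The agent freezes its belief, adds a bonus to the reward of the mean MDP, and plans as usual. Sorg, Singh and Lewis (2010) derived the bonus from the posterior variance so that structure in the prior could guide exploration. Their guarantee, however, is a sum of sample counts over all state–action pairs. It does not say how much of the benefit of structure a reward bonus can recover.

The Decision-Estimation Coefficient (DEC) theory approaches structure from the statistical side (Foster et al., 2021, 2023). It bounds the optimal regret of an arbitrary model class from above and below. Its general algorithms repeatedly solve a minimax problem over all policies, and efficient implementations are known for particular classes.

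In this work, we show that a variance bonus gives guarantees of the same generality at the cost of ordinary planning. Let $\mathcal R(n)$ be the least worst-case regret that any learner, however slow, can achieve in $n$ episodes on a given class of $N$ MDPs. With probability $1-\delta$, in any MDP of the class, our agent has regret

$$O\Big(\big(m\,\mathcal R(\lceil K/m\rceil)+\sqrt{mK}\big)\ln K\Big),\qquad m=O\big(H\ln(NK/\delta)\big).$$

The main term is the cost of restarting the optimal learner $m$ times. Computation per episode is linear in the size of the class's transition tables. To our knowledge, no polynomial-time learner was known to have such a regret guarantee for every class.

Two hardness theorems show that neither the factor $\ln N$ nor the additive $\sqrt K$ can be substantially improved. In particular, $\sqrt K$ is a computational threshold. Above it, minimax regret can be approximated efficiently. Below it, approximation is NP-hard even when $H=1$.

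## 2 Method

An episode lasts $H$ steps. The finite state space $S$ is divided into layers $S_1=\{s_1\},S_2,\dots,S_{H+1}$, and $A$ is a finite action set. We use the same letters for their sizes. A model $\theta$ gives, for each nonterminal $s$ and each $a$, a distribution $P_\theta(\cdot|s,a)$ on the next layer.

Entering state $s$ pays a known reward $r(s)\ge0$, and every path through the layers has return $G\in[0,1]$. Unknown or random rewards are covered by recording the reward in the next state.

A policy $\pi$ maps the history of the current episode to an action. We write $P_\theta^\pi$ for the law of the trajectory, $V_\theta^\pi$ for the expected return, and $V^*_\theta=\max_\pi V_\theta^\pi$.

### 2.1 Minimax-Optimal Learning

A learner knows a class $\Theta$ of models and chooses a policy $\pi_k$ before each episode, possibly at random. Its regret and the minimax regret of the class are

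$$\mathrm{Reg}_n(\theta)=\sum_{k=1}^n\big(V^*_\theta-V_\theta^{\pi_k}\big),\qquad \mathcal R(n)=\inf_{\text{learners}}\ \sup_{\theta\in\Theta}\ \mathbb E\,\mathrm{Reg}_n(\theta).$$

The function $\mathcal R$ is nondecreasing. For finite $\Theta$, the minimax theorem identifies it with the regret of Bayes-optimal planning under the least favorable prior. Our agent is not told $\mathcal R$.

### 2.2 Mean MDP + Reward Bonus

A belief $b$ is a distribution on $\Theta$. Its mean MDP has transitions $P_b=\mathbb E_{\theta\sim b}P_\theta$, and $P_b^\pi$, $V_b^\pi$ and $V_b^*$ refer to this MDP. Given a bonus $\beta\sigma_b^2(s,a)$, the agent sets $\tilde V_{b,\beta}=0$ on the last layer and solves

$$
\begin{aligned}
\tilde Q_{b,\beta}(s,a)&=\beta\sigma_b^2(s,a)+\sum_{s'}P_b(s'|s,a)\big(r(s')+\tilde V_{b,\beta}(s')\big),\\
\tilde V_{b,\beta}(s)&=\min\Big\{1+\beta,\ \max_a\tilde Q_{b,\beta}(s,a)\Big\}.
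\end{aligned}\tag{1}
$$

It then follows the greedy policy $\tilde\pi$ for one episode.

The belief departs from Bayes' rule in two ways. It uses the square root of the likelihood, and it is conditioned on a target value $v$ being nearly attainable. Let $\Theta_v=\{\theta\in\Theta:V^*_\theta\ge v\}$. Given a prior $b_0$ and past trajectories $\xi_1,\dots,\xi_{k-1}$, the belief in episode $k$ is

$$b(d\theta)\ \propto\ \mathbf 1\{\theta\in\Theta_{v-1/K}\}\,w_k(\theta)\,b_0(d\theta),\qquad w_k(\theta)=\prod_{j<k}\sqrt{P_\theta^{\pi_j}(\xi_j)}.\tag{2}$$

### 2.3 Variance-Based Reward Bonus

We use the variance of the square roots of the transition probabilities:

$$\sigma_b^2(s,a)\stackrel{\text{def}}{=}\sum_{s'}\operatorname{Var}_{\theta\sim b}\Big(\sqrt{P_\theta(s'|s,a)}\Big).$$

Sorg et al. use $\big(\sum_{s'}\operatorname{Var}P_\theta(s'|s,a)\big)^{1/2}$. To see why we move the square root, consider two tests between equally likely models. The first gives a signal with probability $p$ in one model and never in the other. The second tosses a coin with mean $\frac12\pm p$. The original bonus is of order $p$ for both, although they need about $1/p$ and $1/p^2$ trials. Ours is of order $p$ for the first and $p^2$ for the second.

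## 3 Regret

The analysis rests on one observation. If the internal value falls well short of the target, then every policy in the mean MDP earns too little and reveals too little, and no learner can have small regret on $\Theta$. The existence of a good learner therefore forces the internal value to be optimistic.

We measure information by the squared Hellinger distance

$$D(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}=\tfrac12\|\sqrt P-\sqrt Q\|_2^2 .$$

It is convex in each argument and cannot increase under marginalization, and $\sqrt D$ is a metric. For $f$ with values in $[0,1]$,

$$|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{2D(P,Q)},\qquad \mathbb E_Pf\le2\,\mathbb E_Qf+4D(P,Q).\tag{3}$$

The first inequality is the usual bound on total variation. The second follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.

**Lemma 1.** *Fix $(s,a)$ and omit it from the notation. For every belief $b$ and every next-state distribution $Q$,*

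$$\mathbb E_{\theta\sim b}D(P_\theta,P_b)\ \le\ \sigma_b^2\ \le\ 2\,\mathbb E_{\theta\sim b}D(P_\theta,Q).$$

*Proof.* Let $g=\mathbb E_{\theta\sim b}\sqrt{P_\theta}$, so that $\sigma_b^2=1-\|g\|^2$. Jensen's inequality gives $g\le\sqrt{P_b}$ in each coordinate, so the left side is $1-\langle g,\sqrt{P_b}\rangle\le1-\|g\|^2$. The mean minimizes expected squared distance, so $\sigma_b^2\le\mathbb E\|\sqrt{P_\theta}-\sqrt Q\|^2$. □

The next lemma is a stopped form of a known subadditivity inequality (Jayram, 2009; Foster et al., 2024).

**Lemma 2.** *Let $P,Q$ be laws of a discrete sequence $Y_1,\dots,Y_M$, specified by their conditional distributions, and let $D_t=D(P(\cdot|Y_{<t}),Q(\cdot|Y_{<t}))$. For every stopping time $T\in\{0,\dots,M\}$,*

$$D(P,Q)\le8\,\mathbb E_P\sum_{t\le T}D_t+4P(T<M).$$

*Proof.* Work under $P$. Let $X_t=\sqrt{Q(Y_{\le t})/P(Y_{\le t})}=X_{t-1}(1+y_t)$, where $1+y_t$ is the square root of the conditional likelihood ratio. Given the past, $y_t\ge-1$ has mean $-D_t$ and second moment at most $2D_t$. For $f(x)=1/(1+x)$,

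$$f(x(1+y))=f(x)-\frac{xy}{(1+x)^2}+\frac{x^2y^2}{(1+x)^2(1+x+xy)}.$$

Since $1+x+xy\ge1$, the conditional mean of $f(X_t)-f(X_{t-1})$ at $X_{t-1}=x$ is at most $D_t(x+2x^2)/(1+x)^2\le2D_t$. As $0\le f\le1$,

$$\mathbb Ef(X_M)\le\tfrac12+2\,\mathbb E\sum_{t\le T}D_t+P(T<M).$$

Finally, $f(x)\ge\frac12+\frac{1-x}4$ and $\mathbb EX_M=1-D(P,Q)$. □

---

**Algorithm 1:** Self-Tuning Variance Reward Algorithm

**Input:** $b_0$, $K\ge2$, $L\ge0$, $\delta\in(0,1)$

Set $J=\lceil4\ln K\rceil+1$, $\ \Lambda=L+1+2\ln(3J/\delta)$, $\ m=H\Lambda$, $\ n=\lceil K/m\rceil$.

Initialize $\beta\leftarrow\sqrt n$ and $[lo,hi]\leftarrow[0,1]$.

**For** each of $J$ phases, halting once $K$ episodes have been played:

1. Set $W\leftarrow hi-lo$. Set $v\leftarrow lo+W/2$ if $W>1/K$, and $v\leftarrow lo$ otherwise. Set $t\leftarrow0$ and $F\leftarrow0$.
2. Form $b$ by (2). If its normalizing constant is zero, set $hi\leftarrow v$ and end the phase.
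3. While $\tilde V_{b,\beta}(s_1)<v-2\beta/n$, double $\beta$.
4. Play $\tilde\pi$ and observe the return $G$. Set $t\leftarrow t+1$ and $F\leftarrow F+v-G$.
5. If $F>1000m\beta$, set $hi\leftarrow v$ and end the phase.
6. If $tW\ge5000m\beta$, set $lo\leftarrow v-W/4$ and end the phase. Otherwise return to step 2.

Act arbitrarily in any remaining episodes.

---

Algorithm 1 raises the bonus until its internal value nearly reaches the target. It adjusts the target by bisection, according to the observed shortfall $F$. The remaining proofs of this section appear in the Appendix.

For a trajectory, let $u=\min\{1,\sum_h\sigma_b^2(s_h,a_h)\}$, and let $U_b(\pi)$ be the mean of $u$ under $P_b^\pi$.

**Lemma 3** (Planning). *For every belief $b$ and every $\beta\ge1$,*

$$\max_\pi\big[V_b^\pi+\beta U_b(\pi)\big]\ \le\ \tilde V_{b,\beta}(s_1)\ \le\ V_b^{\tilde\pi}+3\beta U_b(\tilde\pi).$$

**Definition 1.** The *price of optimism* $B(n)$ is the least $\beta\ge\sqrt n$ such that, for every $v$ and every belief $b$ concentrated on $\Theta_v$,

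$$\max_\pi\big[V_b^\pi+\beta U_b(\pi)\big]\ge v-\beta/n .$$

The condition is monotone in $\beta$ and holds at $\beta=n$, so $B(n)\le n$. The next lemma bounds it in terms of the best possible learner.

**Lemma 4** (Optimism). *For every class $\Theta$ and every $n\ge1$, $\ B(n)\le1600\,(\mathcal R(n)+\sqrt n)$.*

**Lemma 5** (Accuracy). *Let $\theta^*$ be any model, and define*

$$e_b(s,a)=\mathbb E_{\theta\sim b}D\big(P_\theta(\cdot|s,a),P_{\theta^*}(\cdot|s,a)\big),\qquad \mathcal E_b(\pi)=\mathbb E^\pi_{\theta^*}\sum_{h=1}^He_b(s_h,a_h).$$

*For $\beta\ge1$,*

$$\tilde V_{b,\beta}(s_1)\le V_{\theta^*}^{\tilde\pi}+1/\beta+112\,\beta\,\mathcal E_b(\tilde\pi).$$

*Moreover, $\mathcal E_b(\pi)\le4H\,\mathbb E_{\theta\sim b}D(P_\theta^\pi,P_{\theta^*}^\pi)$ for every $\pi$.*

The true model need not be drawn from the prior. We only ask that the prior put some mass near it.

**Definition 2.** A model $\theta^*$ is *$L$-supported* if $b_0(\mathcal N)\ge e^{-L}$, where

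$$\mathcal N=\{\theta\in\Theta:\ P_\theta(s'|s,a)\ge e^{-1/(KH)}P_{\theta^*}(s'|s,a)\ \text{ for all }s,a,s'\}.$$

**Theorem 1.** *Let $\Theta$ be any class, $b_0$ any prior on it, and $\theta^*$ any $L$-supported model. With probability at least $1-\delta$, Algorithm 1 has*

$$\mathrm{Reg}_K(\theta^*)=O\big(m\,B(n)\ln K\big),$$

*and therefore*

$$\mathrm{Reg}_K(\theta^*)=O\Big(\big(m\,\mathcal R(\lceil K/m\rceil)+\sqrt{mK}\big)\ln K\Big).\tag{4}$$

*The constants are absolute. The algorithm solves (1) at most $K+O(\ln K)$ times.*

We give three applications. The first is to a finite class with the uniform prior, in which every member is $(\ln N)$-supported.

**Corollary 1** (Finite Classes). *For every class of $N$ MDPs, Algorithm 1 with the uniform prior, $L=\ln N$ and $\delta=1/K$ has worst-case expected regret*

$$O\Big(\big(H\ln(NK)\,\mathcal R(K)+\sqrt{KH\ln(NK)}\big)\ln K\Big).$$

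*It is deterministic and uses $O(KNS^2A)$ arithmetic operations and square roots.*

Bound (4) is often sharper than this. If $\mathcal R(n)\le Cn^\alpha$ for all $n$ and $m\le K$, its main term is $O(CK^\alpha m^{1-\alpha}\ln K)$.

The second application is to classes too large to list, where it suffices to sample from the belief.

**Corollary 2** (Ensembles). *In each episode, replace $b$ in steps 3 and 4 by the uniform distribution on $\lceil K\ln(SAK/\delta)\rceil$ fresh samples from (2). Then Theorem 1 holds with probability at least $1-2\delta$.*

The third uses the constrained DEC of Foster et al. (2023). We state it with our normalization of $D$, and let the reference $\bar\theta$ range over all MDPs on $S$ and $A$:

$$\mathrm{dec}(\epsilon)=\sup_{\bar\theta}\ \inf_{p}\ \sup_{\theta\in\Theta\cup\{\bar\theta\}}\Big\{\mathbb E_{\pi\sim p}[V^*_\theta-V^\pi_\theta]\ :\ \mathbb E_{\pi\sim p}D(P^\pi_\theta,P^\pi_{\bar\theta})\le\epsilon^2\Big\}.$$

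**Lemma 6.** $\ B(n)\le200\sup_{\epsilon\ge1/\sqrt n}\,(\mathrm{dec}(\epsilon)+\epsilon)/\epsilon^2$.

If $\mathrm{dec}(\epsilon)/\epsilon^2$ is nonincreasing up to a constant factor, the same agent therefore has regret

$$O\Big(\big(K\,\mathrm{dec}(\sqrt{m/K})+\sqrt{mK}\big)\ln K\Big).\tag{5}$$

## 4 Comparison Methods

The mean MDP with a bonus was analyzed by Kolter and Ng (2009) for Dirichlet priors and by Sorg et al. (2010) for general priors. Hao and Lattimore (2022) implement a form of information-directed sampling (Russo and Van Roy, 2018) by adding a KL bonus to the mean MDP. They prove Bayesian regret bounds for priors that are independent across layers. Disagreement bonuses are also common in practice (Pathak et al., 2019; Shyam et al., 2019). None of these works compares the agent with the best learner for an arbitrary class.

The closest guarantees are those of the Estimation-to-Decisions algorithms (Foster et al., 2021, 2023; Chen et al., 2022). Up to logarithms, (5) has the form of the bound that Foster et al. (2023) prove under a growth condition, with $H\ln N$ in place of $\ln N$. The advance is computational. Those algorithms optimize a distribution over policies against all models at once, and even maximizing average value over a list of MDPs is NP-hard (Steimle et al., 2021). We replace this step by (1). Our proof of Lemma 4 adapts the change-of-measure arguments behind DEC lower bounds (see also Glasgow and Rakhlin, 2023).

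Posterior sampling also plans in a single MDP, and its optimistic variants have frequentist guarantees under structural conditions (Zhang, 2022; Agarwal and Zhang, 2022). It plays only policies that are optimal for some model, and its regret can be exponentially larger than necessary (Foster et al., 2022).

Several ingredients of Algorithm 1 have precedents. Conditioning on $\Theta_v$ is a hard-threshold form of the optimistic posterior of Zhang (2022). Concentration of tempered posteriors is standard (Zhang, 2006). Kearns and Singh (2002) use a target value to decide between exploring and exploiting. Greedy methods that compete with the optimal strategy up to $\ln N$ are known in active learning, where the cost of a query does not depend on the unknown model (Dasgupta, 2004; Price and Zhou, 2023).

## 5 Hardness Results

We now give two environments that limit every efficient learner. Both have $H=1$ and four successor states, so planning in a known model is trivial. A *polynomial-time learner* receives the class as a list of transition tables, and runs in randomized time polynomial in $K$ and the length of the list.

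### 5.1 Prerequisite Environment

In the first environment, some experiments are affordable only after certain models have been ruled out.

**Theorem 2.** *Fix $\eta\in(0,\frac12)$, and consider classes with $H=1$ and at most $K$ models and actions. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time learner has worst-case expected regret at most*

$$2^{(\log_2K)^{1-\eta}}\,\mathcal R(K)+K^{1/2-\eta}$$

*on all such classes. Approximating the number $\mathcal R(K)$ within a factor $2^{(\log_2K)^{1-\eta}}$ is NP-hard.*

*Proof.* We reduce from depth-three Minimum Monotone Satisfying Assignment. An instance has variables $i$ and clauses $c$. Each clause is a nonempty list of *terms*, and each term is a nonempty set of variables. A set $X$ of variables is satisfying if it contains some term of every clause. Let $\mathrm{OPT}$ be the least size of a satisfying set, and let $z\ge72$ be the size of the instance. For every fixed $\eta'>0$, approximating $\mathrm{OPT}$ within $2^{(\log_2z)^{1-\eta'}}$ is NP-hard (Dinur and Safra, 2004).

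Set

$$\kappa=z^{\lceil5/\eta\rceil},\quad K=\kappa^2z^{20},\quad \nu=\kappa^2z^{16},\quad \epsilon=\frac1{\kappa z^{12}},\quad \Delta=\frac1{\kappa z^{17}},\quad\lambda=\lceil\ln K\rceil .$$

The class has a null model $\theta_0$, a model $\theta_i$ for each variable, and a model $\theta_c$ for each clause. The successor state consists of two independent bits, a reward and an alarm.

| Action | Mean reward | Alarm probability |
|---|---|---|
| `safe` | $\frac12$ | $0$ |
| `risk` | $\frac12+\Delta$ in clause models, else $\frac12-\Delta$ | $0$ |
| `check`$(i)$ | $0$ | $1/\kappa$ in $\theta_i$, else $0$ |
| `probe`$(c,T)$, for $T$ a term of $c$ | $\frac12-\epsilon$ in $\theta_i$ with $i\in T$, else $\frac12$ | $1/\nu$ in $\theta_c$, else $0$ |

*A satisfying set gives a learner.* Take an optimal set and check each of its variables $\kappa\lambda$ times, switching to `safe` forever after an alarm. Then probe each clause $\nu\lambda$ times with a term inside the set, switching to `risk` forever after an alarm. If there is no alarm, finish with `safe`.

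The checks cost at most $\kappa\lambda\,\mathrm{OPT}$. A tested model fails to raise its alarm with probability at most $1/K$, which costs at most $1$ in expectation. Otherwise the probes cost at most $z\nu\lambda\Delta=\kappa\lambda$. Hence $\mathcal R(K)\le3\kappa\lambda\,\mathrm{OPT}$.

*A learner gives a satisfying set.* Suppose a learner has expected regret at most $\rho\le\kappa z$ in every model. Run it in $\theta_0$, and let $X$ be the set of variables checked at least $\kappa$ times. Each check costs $\frac12$, so $|X|\le8\rho/\kappa$ with probability at least $\frac34$. We show that $X$ is also satisfying with probability at least $\frac34$.

If the alarms of a model $\theta$ are switched off, its KL divergence from $\theta_0$ is at most $6\epsilon^2$ per episode. By Pinsker's inequality, the two laws of the whole run differ in total variation by at most $\epsilon\sqrt{3K}\le2/z^2$.

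Let $E$ be a set of alarm-free histories with at most $\kappa$ checks of $i$ if $\theta=\theta_i$, or at most $\nu$ probes of $c$ if $\theta=\theta_c$. Switching the alarms back on multiplies the probability of each such history by at least $\frac14$. Thus

$$\Pr\nolimits_{\theta_0}(E)\le2/z^2+4\Pr\nolimits_\theta(E).\tag{6}$$

Let $E_i$ be the event that $i\notin X$ and at least $\nu/z$ probes use a term containing $i$. In $\theta_i$, this costs at least $\epsilon\nu/z=\kappa z^3$. Markov's inequality and (6) give $\Pr_{\theta_0}(E_i)\le6/z^2$.

Let $E_c$ be the event that $c$ is probed at most $\nu$ times. If `risk` is played at least $K/2$ times, the regret in $\theta_0$ is at least $K\Delta/2=\kappa z^3/2$. Otherwise the regret in $\theta_c$ is at least that large. Markov's inequality in each case, with (6) in the second, gives $\Pr_{\theta_0}(E_c)\le2/z^2+10/z^2$.

With probability at least $1-18/z\ge\frac34$, none of these events occurs. Then each clause is probed more than $\nu$ times, while at most $\nu$ probes in total use a term not contained in $X$. So $X$ is satisfying.

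*Conclusion.* The two directions, together with $\mathrm{OPT}\le z$, give

$$\kappa\,\mathrm{OPT}/8\le\mathcal R(K)\le3\kappa\lambda\,\mathrm{OPT}.$$

Let $\Gamma=2^{(\log_2K)^{1-\eta}}$. Since $K$ is polynomial in $z$, we have $32\lambda\Gamma\le2^{(\log_2z)^{1-\eta/2}}$ for large $z$. This proves the second claim.

For the first claim, $K^{1/2-\eta}\le\kappa$, so the supposed learner has $\rho\le4\kappa\lambda\Gamma\,\mathrm{OPT}$. Simulate it and output $X$ if $X$ is satisfying, and all variables otherwise. If $\rho\le\kappa z$, the output has size at most $32\lambda\Gamma\,\mathrm{OPT}$ with probability at least $\frac12$. If $\rho>\kappa z$, every set of variables is that small. This is a randomized polynomial-time approximation, so $\mathsf{NP}\subseteq\mathsf{BPP}$. □

It follows that, unless $\mathsf P=\mathsf{NP}$, no complexity measure computable in polynomial time characterizes minimax regret below $\sqrt K$ up to polylogarithmic factors.

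### 5.2 Hidden-Key Environment

In the second environment, a few observations reveal the best action, but it is hard to work out which few.

**Assumption 1** (Sparse Parity with Noise). Draw $x_1,\dots,x_N$ uniformly from $\{0,1\}^N$, and draw a uniformly random key of $\lceil\ln\ln N\rceil$ coordinates. Label each $x_\theta$ by its parity on the key, flipped independently with probability $1/10$. No randomized polynomial-time algorithm distinguishes these labels from independent fair bits with advantage $1/\ln^2N$ for all large $N$.

Known algorithms for keys of size $k$ take time $N^{\Omega(k)}$ (see Valiant, 2015).

**Theorem 3.** *Suppose Assumption 1 holds. Fix an integer $a\ge2$ and a polynomial-time learner. For infinitely many $N$, there is a class of $N$ models with $H=1$ and $O(N)$ actions, and a number $K=\Theta(\ln^aN)$, such that the learner has expected regret above $K/2$ in some model, although*

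$$\mathcal R(K)=O\big(K(\ln\ln N)^3/\ln N\big).$$

Taking $a$ large, any guarantee of the form $\Gamma\,\mathcal R(K)+\sqrt K\,\mathrm{polylog}(N)$ needs $\Gamma=\Omega(\ln N/(\ln\ln N)^3)$ on these classes. Corollary 1 achieves $\Gamma=O(\ln N\ln\ln N)$ on them.

*Proof.* Let $\ell=\lfloor\log_2N\rfloor$, $\kappa=\ell^{a-1}$, $K=\lfloor\kappa\ell/20\rfloor$ and $q=\lceil\log_2(100K)\rceil$. Give each model $\theta$ an independent uniform answer $y_\theta\in\{0,1\}^q$.

Build a table with one row per model, starting with $x_\theta$. For each $j\le q$, append $50\ell$ columns. Each holds the bit $y_{\theta,j}$ masked by a noisy parity of $x_\theta$, with an independent key for each column.

There is one action per column. It pays nothing, and shows the true model's entry with probability $1/\kappa$ and a blank otherwise. There is also one action per possible answer. It pays $1$ if correct and shows a blank otherwise.

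*The minimax regret is small.* By Hoeffding's inequality, with probability $1-o(1)$, for every $\theta$ and $j$ at most a quarter of the $50\ell$ entries are flipped by noise. A learner that knows the keys can unmask $\lceil8\ln(qK)\rceil$ random entries for each $j$ and take majorities. It finds $y_\theta$ with probability at least $1-1/K$, using $O(\kappa\ln^3\ell)$ episodes in expectation. This gives the bound on $\mathcal R(K)$.

*With random masks, every learner fails.* Replace all masks by independent fair bits, so that the table is independent of the answers. Fix the learner's coins, and fix for each episode whether a column action would show a blank. With probability at least $0.9$, at most $\ell/2$ episodes are non-blank.

In that case, until its first correct guess, the learner is described by a decision tree of depth at most $\ell/2$ over the columns, with at most $K$ guessed answers at each leaf. There are $\exp(\sqrt N\,\mathrm{polylog}\,N)$ such trees. Given the table, a fixed tree contains $y_\theta$ at the leaf of $\theta$ with probability at most $1/100$, independently across $\theta$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ no tree succeeds on more than $N/10$ models. The expected reward in a uniformly chosen model is therefore at most $(0.2+o(1))K$.

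*Conclusion.* Suppose the theorem fails for some learner. With parity masks, it then earns at least $(0.5-o(1))K$ for all large $N$. Simulate it in a random model and accept with probability equal to its average reward. This distinguishes parity masks from random masks with advantage at least $\frac14$. A hybrid argument over the $50\ell q$ masked columns gives advantage $1/(200\ell q)$ for a single column, contradicting Assumption 1. □

## 6 Conclusion

A variance bonus in the mean MDP can exploit any structure that an unrestricted learner can, up to a factor $\tilde O(H\ln N)$ and an additive square-root term. Under the stated complexity assumptions, the dependence on $\ln N$ and the exponent $\frac12$ are essentially the best possible in polynomial time.

We have not shown that the factors $H$ and $\ln K$ are necessary, and our constants are large. Specialized algorithms have better bounds on particular classes, such as unstructured tabular MDPs. Our proof also uses episodic resets, so it does not cover the discounted, single-life setting of Sorg et al.

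## A Technical Proofs

*Proof of Lemma 3.* Write $\sigma_h^2=\sigma_b^2(s_h,a_h)$. For any policy in the mean MDP, backward induction gives

$$\tilde V_{b,\beta}(s_h)\ge\mathbb E\Big[\sum_{i\ge h}r(s_{i+1})+\beta\min\Big\{1,\sum_{i\ge h}\sigma_i^2\Big\}\ \Big|\ s_1,a_1,\dots,s_h\Big].$$

The inductive step uses two facts: the right side is at most $1+\beta$, and $\min\{1,x+y\}\le x+\min\{1,y\}$ for $x,y\ge0$. This proves the lower bound.

For the upper bound, follow $\tilde\pi$. Let $T$ be the first $h$ with $\sum_{i\le h}\sigma_i^2>1$, or $H+1$ if there is none. Unrolling $\tilde V_{b,\beta}(s)\le\tilde Q_{b,\beta}(s,\tilde\pi(s))$ up to $T$ gives

$$\tilde V_{b,\beta}(s_1)\le\mathbb E\Big[\sum_{h<T}r(s_{h+1})+\beta\sum_{h<T}\sigma_h^2+(1+\beta)\mathbf 1\{T\le H\}\Big].$$

The three terms are at most $G$, $\beta u$ and $2\beta u$. □

**Lemma 7.** *Let a deterministic learner play at most $n$ episodes, deciding before each one whether to stop. Let $\mathbf P_\theta$ and $\mathbf P_b$ be the laws of its record in $\theta$ and in the mean MDP. Then*

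$$\mathbb E_{\theta\sim b}D(\mathbf P_b,\mathbf P_\theta)\le12\ \mathbb E_{\mathbf P_b}\sum_{j\text{ played}}U_b(\pi_j).$$

*Proof.* Pad the record with blanks to length $M=nH$. Let $T$ be the number of transitions completed before the first step whose variance takes the sum within its episode above $1$. Set $T=M$ if there is no such step. The variance of a step is known before its transition, so $T$ is a stopping time. It does not depend on $\theta$.

Let $u_j$ be the value of $u$ in episode $j$. Both the total variance up to $T$ and the indicator $\mathbf 1\{T<M\}$ are at most $\sum_ju_j$. Under $\mathbf P_b$, this sum has the same mean as $\sum_jU_b(\pi_j)$. Apply Lemma 2 with $P=\mathbf P_b$, average over $\theta\sim b$, and use the left inequality of Lemma 1. □

*Proof of Lemma 4.* Let $\beta=1600(\mathcal R(n)+\sqrt n)$ and $c=1/400$. Suppose some belief $b$ on $\Theta_v$ satisfies

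$$v-V_b^\pi>\beta\big(U_b(\pi)+1/n\big)\qquad\text{for all }\pi.\tag{7}$$

Then $v\le1$, since $\Theta_v$ is nonempty. Fix any deterministic $n$-episode learner. Let $\tau\le n$ be the first $k$ with

$$\sum_{j\le k}\big(U_b(\pi_j)+1/n\big)\ge c .$$

Whether $\tau\le k$ is known before episode $k$ is played. Define $F=\sum_{j<\tau}(v-G_j)$.

In any MDP, $\sum_{j<\tau}(G_j-V^{\pi_j})$ is a stopped martingale with second moment at most $n/4$. By Chebyshev's inequality, its absolute value is at most $\sqrt n$ with probability at least $\frac34$.

First run the learner in the mean MDP. Summing (7) over $j\le\tau$ and removing the last term gives $\sum_{j<\tau}(v-V_b^{\pi_j})\ge\beta c-1$. The event

$$E=\{F\ge\beta c-1-\sqrt n\}$$

therefore has probability at least $\frac34$.

Now draw $\theta\sim b$ and run the learner in $\theta$. The event $E$ depends only on the first $\tau-1$ episodes, and $\sum_{j<\tau}U_b(\pi_j)\le c$. By Lemma 7, (3) and Jensen's inequality, the probability of $E$ changes by at most $\sqrt{24c}<\frac14$. It is therefore at least $\frac12$.

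Since $V^*_\theta\ge v$ and each episode's regret is nonnegative, the martingale bound also gives $F\le\mathrm{Reg}_n(\theta)+\sqrt n$ with probability at least $\frac34$. Hence, with probability at least $\frac14$,

$$\mathrm{Reg}_n(\theta)\ge\beta c-3\sqrt n=4\mathcal R(n)+\sqrt n .$$

Every deterministic learner thus has average regret at least $\mathcal R(n)+\sqrt n/4$ under $b$. Averaging over coins extends this to randomized learners, contradicting the definition of $\mathcal R(n)$. □

*Proof of Lemma 5.* Write $\mathcal E=\mathcal E_b(\tilde\pi)$. By convexity, $D(P_b(\cdot|s,a),P_{\theta^*}(\cdot|s,a))\le e_b(s,a)$. Lemma 2 with $P=P^{\tilde\pi}_{\theta^*}$ and $T=H$ then gives $D(P^{\tilde\pi}_{\theta^*},P^{\tilde\pi}_b)\le8\mathcal E$. Lemma 1 gives $\mathbb E^{\tilde\pi}_{\theta^*}u\le2\mathcal E$. By (3),

$$V_b^{\tilde\pi}\le V_{\theta^*}^{\tilde\pi}+4\sqrt{\mathcal E},\qquad U_b(\tilde\pi)\le36\,\mathcal E .$$

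The first claim follows from Lemma 3 and $4\sqrt{\mathcal E}\le1/\beta+4\beta\mathcal E$.

For the second claim, fix $\theta$ and $h$. Let $\mu$ and $\mu^*$ be the laws of $(s_h,a_h)$ under $\pi$ in $\theta$ and $\theta^*$. Then

$$\mathbb E_{\mu^*}D\big(P_\theta(\cdot|s,a),P_{\theta^*}(\cdot|s,a)\big)=D(\mu^*\otimes P_\theta,\ \mu^*\otimes P_{\theta^*}).$$

Each of the two laws on the right is within $D(P_\theta^\pi,P_{\theta^*}^\pi)$ of $\mu\otimes P_\theta$, by marginalization. The triangle inequality for $\sqrt D$ bounds the right side by $4D(P_\theta^\pi,P_{\theta^*}^\pi)$. Sum over $h$ and average over $\theta$. □

*Proof of Theorem 1.* Write $V^*=V^*_{\theta^*}$ and $\delta'=\delta/(3J)$.

*The bonus stays bounded.* Every belief is concentrated on $\Theta_{v-1/K}$, and $1/K\le\beta/n$. By Lemma 3 and Definition 1, step 3 does not double $\beta$ once $\beta\ge B(n)$. Thus $\sqrt n\le\beta\le2B(n)\le2n$ throughout. This also bounds the number of planning calls.

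*The good event.* Let $b_k$ be the belief in episode $k$, and define

$$d_k=\mathbb E_{\theta\sim b_k}D(P_\theta^{\pi_k},P_{\theta^*}^{\pi_k}),\qquad Z_k(\Theta')=\int_{\Theta'}\frac{w_k(\theta)}{w_k(\theta^*)}\,b_0(d\theta).$$

Episode $k$ multiplies the integrand by a factor with conditional mean $1-D(P_\theta^{\pi_k},P_{\theta^*}^{\pi_k})$. So $Z_k(\Theta)$ is a nonnegative supermartingale starting at $1$. In a phase beginning at episode $k_0$ with $\Theta'=\Theta_{v-1/K}$, the same is true of

$$\frac{Z_k(\Theta')}{Z_{k_0}(\Theta')}\exp\Big(\sum_{k_0\le j<k}d_j\Big),$$

because $(1-d)e^d\le1$. By Ville's inequality, each of these at most $J+1$ processes stays below $1/\delta'$ except with probability $\delta'$.

By the maximal Azuma–Hoeffding inequality, all partial sums of $G_j-V_{\theta^*}^{\pi_j}$ from the start of a given phase have absolute value at most

$$\sqrt{K\Lambda}\le m\sqrt n\le m\beta,\tag{8}$$

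except with probability $2e^{-2\Lambda}\le\delta'$. All these bounds hold together with probability at least $1-\delta$. We assume them from now on.

*An attainable target is never rejected.* Suppose $v\le V^*$. Each $\theta\in\mathcal N$ gives every trajectory at least $e^{-1/K}$ times its true probability. Hence $V^*_\theta\ge V^*-1/K$, so $\mathcal N\subseteq\Theta'$ and $Z_k(\Theta')\ge e^{-L-1/2}$ for all $k\le K+1$. In particular, step 2 does not end the phase. Since $Z_{k_0}(\Theta')\le1/\delta'$, the sum over the phase so far satisfies

$$\sum_jd_j\le L+\tfrac12+2\ln(1/\delta')\le\Lambda .$$

Let $\beta_j\le\beta$ be the coefficient used in episode $j$. Step 3, Lemma 5 and $1/\beta_j\le\beta_j/n$ give

$$v-V_{\theta^*}^{\pi_j}\le3\beta/n+448\,\beta Hd_j .$$

Summing, and using $K/n\le m$ and (8),

$$F\le3m\beta+448m\beta+m\beta<1000m\beta.\tag{9}$$

So step 5 does not end the phase either.

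*The interval always contains $V^*$.* We have just shown that $hi$ is lowered to $v$ only if $V^*<v$. If step 6 ends the phase, then by (8),

$$V^*\ge\frac1t\sum_jV_{\theta^*}^{\pi_j}\ge v-\frac{1001m\beta}{t}\ge v-\frac W4 .$$

Each completed phase shrinks $W$ to at most $\frac34W$, so a phase with $W\le1/K$ is reached by phase $J$ at the latest, unless the episodes run out first. That phase never ends, since it has $v=lo\le V^*$ and $tW\le1$. The $J$ phases therefore contain all $K$ episodes.

*Regret.* A phase of length $t$ had not ended before its last episode. Hence $tW\le5000m\beta+1$ and $F\le1000m\beta+1$. Its regret is

$$t(V^*-v)+\sum_j\big(v-V_{\theta^*}^{\pi_j}\big)\le tW+F+m\beta=O\big(mB(n)\big).$$

Summing over phases proves the first bound. If $m\le K$, then $m\sqrt n\le\sqrt{2mK}$, and Lemma 4 gives (4). If $m>K$, then (4) follows from $\mathrm{Reg}_K\le K$. □

*Proof of Corollary 1.* Apply (4) with $m=O(H\ln(NK))$ and $\mathcal R(n)\le\mathcal R(K)$. The failure event adds at most $1$ to the expected regret. Computing all $V^*_\theta$ once costs $O(NS^2A)$ operations, as does computing $P_b$ and $\sigma_b^2$ in each episode. Each solution of (1) costs $O(S^2A)$. □

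*Proof of Corollary 2.* The ensemble belief $\hat b$ is concentrated on $\Theta_{v-1/K}$, so the bound on $\beta$ is unchanged. Any $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Chernoff's method therefore gives

$$\Pr\big[e_{\hat b}(s,a)>2e_b(s,a)+1/K\big]\le\delta/(SAK).$$

With probability at least $1-\delta$, it follows that $\mathcal E_{\hat b}(\pi)\le2\mathcal E_b(\pi)+H/K$ for all episodes and all policies. Apply the first part of Lemma 5 to $\hat b$ and the second to $b$. Since $\Lambda\ge2$, bound (9) becomes

$$F\le3m\beta+896m\beta+112H\beta+m\beta\le956m\beta .$$

The rest of the proof of Theorem 1 is unchanged. □

*Proof of Lemma 6.* Let $\gamma\ge\sqrt n$ be the supremum in the statement. Fix a belief $b$ on $\Theta_v$, and take its mean MDP as the reference. For $j\ge0$, let $\epsilon_j=2^j/\sqrt n$, and choose $p_j$ within $\epsilon_j$ of the infimum at radius $\epsilon_j$. Then $p_j$ has regret at most $\gamma\epsilon_j^2$ in the mean MDP and in every model that meets the constraint.

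Let $j$ be the least index with

$$\mathbb E_{\theta\sim b}\,\mathbb E_{\pi\sim p_j}D(P_\theta^\pi,P_b^\pi)\le\epsilon_j^2 .$$

It exists because $D\le1$. Some $\theta\in\Theta_v$ then meets the constraint for $p_j$. By (3) and $\epsilon_j\le\gamma\epsilon_j^2$,

$$V_b^*\ge\mathbb E_{p_j}V_b^\pi\ge v-\gamma\epsilon_j^2-\sqrt2\,\epsilon_j\ge v-3\gamma\epsilon_j^2 .$$

If $j=0$, this reads $V_b^*\ge v-3\gamma/n$, which suffices.

If $j\ge1$, minimality of $j$ and Lemma 7 for one episode give $\mathbb E_{p_{j-1}}U_b(\pi)\ge\epsilon_j^2/48$. Also,

$$\mathbb E_{p_{j-1}}V_b^\pi\ge V_b^*-\gamma\epsilon_{j-1}^2\ge v-4\gamma\epsilon_j^2 .$$

Hence some policy has $V_b^\pi+200\gamma\,U_b(\pi)\ge v$. □
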